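# Necessary and Sufficient Data-Driven Conditions for Convex Safety Certificates of Time-Delayed Uncertain Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety controller design from noisy data for discrete-time input-affine polynomial systems with unknown coefficients, a state delay, and a Euclidean bound on each disturbance sample. Akbarzadeh, Ashoori, Nejati, and Lavaei gave a sufficient sum-of-squares (SOS) condition based on a quadratic robust Krasovskii control barrier certificate (RK-CBC). We give a condition that is exact for convex sets. For compact basic semialgebraic specifications and data of full row rank, our convex SOS program is feasible at some finite order if and only if a compact convex set separating the initial from the unsafe states can be steered into its own interior for all systems consistent with the data. The delay does not appear in the program.

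A solution yields a polynomial robust safety controller (R-SC) that feeds back the current and delayed states and respects input constraints. It ensures safety under every bounded time-varying delay while the state remains in the state set, and for all time if the boundary of that set is declared unsafe. For a constant delay $h$, it also yields a polynomial RK-CBC of degree $O(\log h)$, with decrease required on the safe sublevel set. For ellipsoids with contraction factor $\rho$, we determine the worst-case degree to be $\ln h/\operatorname{arccosh}(1/\rho)+O(1)$. Finally, we show that the earlier condition implies our certificate conditions, and that it can hold only if the resulting feedback has no effect on the system.

## I. Introduction

Transport phenomena, memory, and communication make the next state of many plants depend on a past state [2]. If the coefficients of such a plant are unknown, a safety controller has to work for every model that explains the measurements. A useful design condition should discard as little of the measured information as possible, and it should not deteriorate as the delay grows.

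Barrier certificates [3] prove safety by placing an invariant level set between the initial and unsafe states. For known models with delays, certificates of Razumikhin and Krasovskii type appear in [4], barrier functionals in [5], and quadratic and polynomial Krasovskii certificates for stochastic systems in [6]. Invariance of a single set in the original state space, called $\mathcal D$-invariance, was introduced in [7]. It is independent of the delay, and its linear theory is surveyed in [8].

In direct data-driven control, exactness depends on the noise model. For linear systems, necessary and sufficient conditions are known under spectral [9] and Frobenius [11] bounds on the whole noise record, and for polyhedral invariance under polyhedral noise [12]. A Euclidean bound on each sample is usually relaxed to a bound on the whole record, or treated by a lossy S-procedure with one multiplier per sample [10], [11]. In continuous time, sample-wise bounds have been handled by convex duality [13]–[16]. For discrete-time nonlinear systems without delay, data-driven safety designs are given in [17]–[20].

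The closest work is that of Akbarzadeh *et al.* [1], which combines unknown polynomial dynamics, disturbances, and a constant delay. Its main result, [1, Theorem 2], is a sufficient condition whose size does not depend on $h$. It uses a quadratic functional, unconstrained inputs, a spectral relaxation of the noise bound, and four scalars tuned in advance.

**Original contributions.** We improve [1, Theorem 2] in three ways.

1. *An exact condition.* Theorem 3 gives a convex SOS program that searches jointly for a convex set and a controller under the sample-wise noise bound. For compact basic semialgebraic specifications and data of full row rank, it succeeds at some finite order whenever any controller steers a compact convex separating set into its interior. By Theorem 1, the controller it returns covers all bounded time-varying delays, provided that the acting delayed state is measured.
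2. *The degree of Krasovskii certificates.* Theorem 1 converts a solution into an RK-CBC of degree $O(\log h)$. Theorem 2 shows that, for ellipsoids, this degree is worst-case optimal up to an additive constant. The lower bound applies to all polynomial functionals, including those with cross terms, even when the model is known.
3. *A strict extension.* Proposition 1 shows that the condition of [1] forces the input term to vanish. Lemma 3 gives a smaller matrix condition that is implied by it and treats the input matrix as a single unknown. In the example of Section V, our program is feasible, whereas the condition of [1] and the spectral, Frobenius, and per-sample relaxations fail.

Several tools come from earlier work. Our invariance condition is a robust controlled form of $\mathcal D$-invariance [7]. Eliminating the model by duality with polynomial multipliers follows [13], [14], and searching a nonconvex set through a polynomial density follows Lasserre [21]. The degree bounds draw on polynomial approximation of convex bodies [22], [23] and on the combination of symmetrization with Markov's inequality [24]. To our knowledge, the equivalence in Theorem 3 and the degree law in Theorem 2 are new.

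## II. System Description

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $[a;b]$ for vertical stacking, and $\mathbf 1$ for a vector of ones. Vector inequalities hold componentwise.

Let $\mathcal D=\{q_1\ge0,\dots,q_l\ge0\}$ be a compact set defined by polynomials. We always include a redundant ball constraint among the $q_i$. A symmetric polynomial matrix $F$, possibly scalar, is *SOS on $\mathcal D$* if $F=S_0+\sum_i q_iS_i$ for SOS matrices $S_i$. For bounded degrees this is a semidefinite constraint, and it implies $F\succeq0$ on $\mathcal D$. Conversely, the Positivstellensatz of Putinar [25] and Scherer and Hol [26] states that $F\succ0$ on $\mathcal D$ implies that $F$ is SOS on $\mathcal D$. The set $\mathcal D$ may be empty.

The Chebyshev polynomial $\mathsf C_d$ has the parity of $d$, is bounded by one in absolute value on $[-1,1]$, and equals $\cosh(d\operatorname{arccosh}t)$ for $t\ge1$. Every polynomial $q$ of degree at most $d$ satisfies the inequalities of Chebyshev and Markov [27]:

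$$
|q(R)|\le \mathsf C_d(R)\max_{[-1,1]}|q|\quad(R\ge1),\qquad \max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|.
$$

### B. Time-Delayed Uncertain Polynomial Systems

**Definition 1 (System Class).** We consider

$$
x(k+1)=\mathcal A\,z\big(x(k),y(k),u(k)\big)+w(k),\qquad y(k)=x(k-\tau(k)), \tag{1}
$$

$$
\mathcal A=[A_1\ \ A_2\ \ B],\qquad z(x,y,u)=[\mathcal M(x);\ \mathcal M(y);\ \mathcal G(x,y)u], \tag{2}
$$

where

- $x(k)\in\mathbb R^n$, and $\tau(k)\in\{0,\dots,h\}$ is the delay, with $h\ge1$;
- $\mathcal M(x)\in\mathbb R^M$, with $\mathcal M(0)=0$, and $\mathcal G(x,y)\in\mathbb R^{N\times m}$ are known polynomial dictionaries;
- $\mathcal A\in\mathbb R^{n\times s}$, with $s=2M+N$, is unknown;
- $u(k)\in\mathcal U=\{u\in\mathbb R^m: Eu\le\mathbf 1\}$ for a given matrix $E$;
- $\|w(k)\|^2\le\delta$ for a known $\delta\ge0$. We put $\sigma=\sqrt\delta$.

The controller measures $x(k)$ and $y(k)$. The system of [1] is the case $\tau\equiv h$ and $E=0$.

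The state set $\mathcal X$, the nonempty initial set $\mathcal X_a\subset\mathcal X$, and the unsafe set $\mathcal X_b\subset\mathcal X$ are compact, and each is defined by finitely many polynomial inequalities. A history is $\mathbf x=(x_0,\dots,x_h)$ with $x_i=x(k-i)$, and its successor is $\mathbf x^+=(x^+,x_0,\dots,x_{h-1})$.

**Definition 2 (Robust Safety Property).** A closed loop is robustly safe if, for every initial history in $\mathcal X_a^{h+1}$ and every admissible disturbance, the state avoids $\mathcal X_b$ until it first leaves $\mathcal X$.

## III. Robust Krasovskii Control Barrier Certificates

In this section, $\Sigma$ is any nonempty set of matrices $\mathcal A$.

**Definition 3 (RK-CBC).** Let $\tau\equiv h$. A function $\mathcal B:\mathbb R^{n(h+1)}\to[0,\infty)$ is an RK-CBC if there are $\eta<\beta$ and $\lambda\in(0,1)$ such that

$$
\mathcal B\le\eta\ \text{ on }\mathcal X_a^{h+1}, \tag{3a}
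$$

$$
\mathcal B\ge\beta\ \text{ on }\mathcal X_b\times(\mathcal X\setminus\mathcal X_b)^h, \tag{3b}
$$

and every $\mathbf x\in\mathcal X^{h+1}$ with $\mathcal B(\mathbf x)<\beta$ admits $u\in\mathcal U$ with

$$
\mathcal B(\mathbf x^+)\le\lambda\mathcal B(\mathbf x)+(1-\lambda)\beta\qquad\forall\mathcal A\in\Sigma,\ \|w\|\le\sigma. \tag{3c}
$$

Condition (3c) preserves $\mathcal B<\beta$, so an RK-CBC proves robust safety. In [1], the decrease is required on all of $\mathcal X^{h+1}$, with a term $\gamma\|w\|^2\le(1-\lambda)\beta$. Definition 3 is weaker, so our lower bound also applies to the certificates of [1].

We construct RK-CBCs from intersections of $J$ possibly degenerate ellipsoids. For a parameter $\theta=(H_j,c_j)_{j=1}^J$, with $H_j\in\mathbb R^{n\times n}$ and $c_j\in\mathbb R^n$, let

$$
V_\theta(x)=\max_{j\le J}\|H_jx-c_j\|,\qquad K_\theta=\{x\in\mathcal X:V_\theta(x)\le1\}. \tag{4}
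$$

**Definition 4 (Convex Safety Certificate).** A convex safety certificate (CSC) is a triple $(\theta,\rho,\pi)$, with a contraction factor $\rho\in(0,1)$ and an arbitrary map $\pi:K_\theta^2\to\mathcal U$, such that

$$
V_\theta\le\rho\ \text{ on }\mathcal X_a, \tag{5a}
$$

$$
V_\theta>1\ \text{ on }\mathcal X_b, \tag{5b}
$$

$$
V_\theta\big(\mathcal Az(x,y,\pi(x,y))+w\big)\le\rho\qquad\forall x,y\in K_\theta,\ \mathcal A\in\Sigma,\ \|w\|\le\sigma. \tag{5c}
$$

We call $\pi$ its R-SC.

The next theorem shows that one CSC serves all delays.

**Theorem 1 (Robust Safety Guarantee).** *Let $(\theta,\rho,\pi)$ be a CSC, let $h\ge1$, and apply $u(k)=\pi(x(k),y(k))$.*

*(a) The closed loop is robustly safe for every $\mathcal A\in\Sigma$ and every delay signal. If $\partial\mathcal X\subset\mathcal X_b$, the state remains in $\mathcal X\setminus\mathcal X_b$ for all time.*

*(b) For $\tau\equiv h$, put*

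$$
\lambda=\frac h{h+1},\qquad p=\left\lceil\frac{\ln(4eJ(h+1))}{2\operatorname{arccosh}(1/\rho)}\right\rceil. \tag{6}
$$

*Then*

$$
\mathcal B(\mathbf x)=\sum_{i=0}^h\lambda^i\varphi(x_i),\qquad \varphi(x)=\frac1J\sum_{j=1}^J\mathsf C_p\!\left(\frac{\|H_jx-c_j\|}{\rho}\right)^{2}, \tag{7}
$$

*is a polynomial RK-CBC of degree at most $2p$, with $\beta=h+1$, $\eta=\sum_{i=0}^h\lambda^i$, and input $\pi(x_0,x_h)$.*

*Proof.* (a) Suppose that all states up to time $k$ lie in $\mathcal X$ and satisfy $V_\theta\le\rho$, as the initial history does. Then $x(k),y(k)\in K_\theta$, and (5c) gives $V_\theta(x(k+1))\le\rho$. Safety follows by induction and (5b). If $\partial\mathcal X\subset\mathcal X_b$, the convex set $\{V_\theta\le1\}$ meets $\mathcal X$ and misses its boundary. It is therefore contained in $\mathcal X$.

(b) Since $\mathsf C_p^2$ is even, $\varphi$ is a polynomial of degree at most $2p$. If $V_\theta(x)\le\rho$, then $\varphi(x)\le1$. This gives (3a), and clearly $\eta<\beta$. If $V_\theta(x)\ge1$, then

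$$
\varphi(x)\ge\frac{\mathsf C_p(1/\rho)^2}{J}\ge\frac{\exp(2p\operatorname{arccosh}(1/\rho))}{4J}\ge e(h+1).
$$

Because $\lambda^h>1/e$, a single entry with $V_\theta(x_i)\ge1$ forces $\mathcal B(\mathbf x)\ge\beta$. This proves (3b).

It also shows that $x_0,x_h\in K_\theta$ whenever $\mathbf x\in\mathcal X^{h+1}$ and $\mathcal B(\mathbf x)<\beta$. In that case $\varphi(x^+)\le1$ by (5c), and

$$
\mathcal B(\mathbf x^+)=\varphi(x^+)+\lambda\mathcal B(\mathbf x)-\lambda^{h+1}\varphi(x_h)\le\lambda\mathcal B(\mathbf x)+1.
$$

Since $(1-\lambda)\beta=1$, this is (3c). ∎

We now show that the degree has to grow with $h$. Fix $\tau\equiv h$. Call a history *lost* if, under every feedback from histories to $\mathcal U$, some $\mathcal A\in\Sigma$ and some admissible disturbance drive it into $\mathcal X_b\times(\mathcal X\setminus\mathcal X_b)^h$ without leaving $\mathcal X^{h+1}$. By (3b) and (3c), every RK-CBC satisfies $\mathcal B\ge\beta$ on lost histories.

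Call $y^*\in\mathcal X$ *fatal* if every history with one delayed entry equal to $y^*$ and all other entries in $\mathcal X_a$ is lost.

**Theorem 2 (Optimal Degree of RK-CBC).**

*(a) Suppose that $\bar x+t\zeta\in\mathcal X_a$ for all $|t|\le1$ and that $\bar x+R\zeta$ is fatal, where $\bar x,\zeta\in\mathbb R^n$ and $R>1$. If there is a polynomial RK-CBC of degree at most $d$, then*

$$
h<2\,\mathsf C_d(R)+2(d^2+1)\,\mathsf C_{\lfloor d/2\rfloor}(R). \tag{8}
$$

*In particular, a quadratic RK-CBC requires $h<4R^2+10R-2$.*

*(b) Let $d^*(h,\rho)$ be the least $d$ such that every system and specification having a CSC with $J=1$ and factor $\rho$ has a polynomial RK-CBC of degree at most $d$ for the delay $h$. Then*

$$
d^*(h,\rho)=\frac{\ln h}{\operatorname{arccosh}(1/\rho)}+O(1), \tag{9}
$$

*where the constant depends only on $\rho$.*

*Proof.* (a) Define

$$
f(t_1,\dots,t_h)=\mathcal B(\bar x,\ \bar x+t_1\zeta,\dots,\bar x+t_h\zeta)-\beta.
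$$

Then $\deg f\le d$ and $f<0$ on $[-1,1]^h$. Moreover, $f\ge0$ whenever one coordinate equals $R$ and the others lie in $[-1,1]$. Put $d'=\lfloor d/2\rfloor$ and abbreviate $C_j=\mathsf C_j(R)$. All measures below are on $[-1,1]$.

By Chebyshev's inequality and the Hahn–Banach and Riesz theorems, there is a signed measure $\ell_j$ of total variation at most $C_j$ such that $\int q\,d\ell_j=q(R)$ whenever $\deg q\le j$. The measure $D=\ell_d-\ell_{d'}$ annihilates all polynomials of degree at most $d'$. Put $L=C_d+C_{d'}$ and choose a probability measure $\mu_0\ge|D|/L$.

Let $\Phi(\mu)=\int f\,d\mu^{\otimes h}$, which is negative on probability measures. Among all probability measures $\mu_1$, choose one that minimizes $\Phi((\mu_0+\mu_1)/2)$. A minimizer exists because $\Phi$ depends continuously on finitely many moments. Write $\mu=(\mu_0+\mu_1)/2$ and $\Phi(\mu)=-S<0$, and define

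$$
q(t)=\frac1h\sum_{i=1}^h\int f|_{t_i=t}\,d\mu^{\otimes(h-1)}.
$$

Then $\deg q\le d$, $q(R)\ge0$, and $\int q\,d\mu=-S$. For a signed measure $\nu$ of total mass zero,

$$
\frac{d}{d\varepsilon}\Phi(\mu+\varepsilon\nu)\Big|_{\varepsilon=0}=h\int q\,d\nu. \tag{10}
$$

A monomial $\prod_it_i^{\alpha_i}$ contributes $\prod_i\big(\int t^{\alpha_i}d\mu+\varepsilon\int t^{\alpha_i}d\nu\big)$ to $\Phi(\mu+\varepsilon\nu)$. At most $d$ exponents are nonzero, so $\Phi(\mu+\varepsilon\nu)$ has degree at most $d$ in $\varepsilon$. At most one exponent exceeds $d'$, so for $\nu=D$ it is affine in $\varepsilon$.

First take $\nu=D$. Since $\mu+D/(2L)$ is a probability measure, (10) gives $-S+\frac{h}{2L}\int q\,dD<0$, that is,

$$
\int q\,dD<\frac{2LS}{h}. \tag{11}
$$

Next take $\nu=(\mathbf e_t-\mu_1)/2$, where $\mathbf e_t$ is the unit mass at $t\in[-1,1]$. By minimality, $\Phi(\mu+\varepsilon\nu)\in[-S,0]$ for $\varepsilon\in[0,1]$, with the minimum at $\varepsilon=0$. Markov's inequality, applied after adding $S/2$, yields

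$$
0\le\frac h2\Big(q(t)-\int q\,d\mu_1\Big)\le d^2S.
$$

Thus $q([-1,1])$ lies in an interval of half-length $d^2S/h$. This interval contains the mean value $-S$, so its center is at most $-S+d^2S/h$. Since $\ell_{d'}$ has total mass one,

$$
\int q\,d\ell_{d'}\le-S+\frac{d^2S}{h}(1+C_{d'}). \tag{12}
$$

Adding (11) and (12) gives

$$
0\le q(R)<-S+\frac Sh\big(d^2(1+C_{d'})+2C_d+2C_{d'}\big).
$$

As $C_{d'}\ge1$, this proves (8).

(b) The upper bound is Theorem 1(b). For the lower bound, take $R>1/\rho$ and an integer $l$ with $b:=\rho(R\rho)^l>R\rho$. Consider the known scalar system $x^+=\rho y^l$, with

$$
\delta=0,\qquad \mathcal X=[-b,b],\qquad\mathcal X_a=[-\rho,\rho],\qquad\mathcal X_b=\{-b,b\}.
$$

The function $V_\theta(x)=|x|$ gives a CSC with factor $\rho$. The point $R\rho$ is fatal: the state stays in $\mathcal X_a$ until that entry becomes the delayed state, and then it jumps to $b$.

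Hence $d=d^*(h,\rho)$ satisfies (8) for every $R>1/\rho$. Let $R\downarrow1/\rho$ and put $\omega=\operatorname{arccosh}(1/\rho)$. Since $\mathsf C_j(1/\rho)\le e^{j\omega}$,

$$
h\le e^{d\omega}\Big(2+2\sup_{j\ge0}\,(j^2+1)e^{-j\omega/2}\Big).
$$

Taking logarithms completes the proof. ∎

**Remark 1.** If a system has a fixed point $y^*$ that is fatal as in (a) for every $h$, then every search over Krasovskii functionals of fixed degree fails for long delays, whatever the quality of the data. We therefore search for a CSC and obtain the functional afterwards from (7).

## IV. Exact Data-Driven Construction of RK-CBC and R-SC

We record $T$ transitions of (1), for instance along a single trajectory. Let $z_k$ be the value of (2) in the $k$-th transition, and let $x_k^+$ be the observed next state. From now on,

$$
Z=[z_1\ \cdots\ z_T],\qquad\Sigma=\{\mathcal A:\ \|x_k^+-\mathcal Az_k\|\le\sigma,\ k=1,\dots,T\}. \tag{13}
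$$

The set $\Sigma$ consists of exactly the models that explain the data, including the true one. It is compact if $\operatorname{rank}Z=s$.

We need two lemmas. The first is a conic duality statement of the kind used in [14], [16], and it needs no interior point of $\Sigma$. The second is the usual partition-of-unity selection argument.

**Lemma 1 (Dual Description of the Data).** *If $\operatorname{rank}Z=s$, then for all $a\in\mathbb R^n$ and $z\in\mathbb R^s$,*

$$
\max_{\mathcal A\in\Sigma}a^\top\mathcal Az=\inf\Big\{\sum_{k=1}^T\big(g_k^\top x_k^++\sigma\|g_k\|\big):\ \sum_{k=1}^Tg_kz_k^\top=az^\top\Big\}. \tag{14}
$$

*Proof.* Let $\chi(\Gamma)$ be the infimum with $az^\top$ replaced by $\Gamma\in\mathbb R^{n\times s}$. The constraint is solvable by the rank assumption. For any solution and any $\mathcal A\in\Sigma$,

$$
\operatorname{tr}(\mathcal A^\top\Gamma)=\sum_kg_k^\top\mathcal Az_k\le\sum_k\big(g_k^\top x_k^++\sigma\|g_k\|\big).
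$$

This proves "$\le$" and shows that $\chi$ is finite.

Since $\chi$ is sublinear, the Hahn–Banach theorem gives a matrix $\mathcal A$ with $\operatorname{tr}(\mathcal A^\top\Gamma)\le\chi(\Gamma)$ for all $\Gamma$, and with equality at $\Gamma=az^\top$. Taking $\Gamma=gz_k^\top$ yields $g^\top(\mathcal Az_k-x_k^+)\le\sigma\|g\|$ for all $g$ and $k$. Hence $\mathcal A\in\Sigma$, and equality holds in (14). ∎

**Lemma 2 (Polynomial Selection).** *Let $\mathcal C$ be a compact subset of a Euclidean space. Let $\mathcal O\subset\mathcal C\times\mathbb R^l$ be relatively open, with a nonempty convex fiber over each point of $\mathcal C$. Then $\mathcal O$ contains the graph over $\mathcal C$ of a polynomial map.*

*Proof.* A value in the fiber over one point lies in the fibers over a neighborhood of that point. Cover $\mathcal C$ by finitely many such neighborhoods and combine the values by a subordinate partition of unity. By convexity, this gives a continuous map whose graph lies in $\mathcal O$. The graph is compact, so every sufficiently close uniform polynomial approximation also has its graph in $\mathcal O$. ∎

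Fix $J$ and a compact box $\mathcal P$ of parameters $\theta$. Some or all sides of the box may be single points. Let $\langle\cdot\rangle$ denote the uniform average over $\mathcal P$. We treat $\theta$ and a direction $v\in\mathbb R^n$ as indeterminates and define

$$
\begin{aligned}
\mathcal D_a&=\{(\theta,x,v):\theta\in\mathcal P,\ x\in\mathcal X_a,\ \|v\|\le1\},\\
\mathcal D_b&=\{(\theta,x):\theta\in\mathcal P,\ x\in\mathcal X_b\cap K_\theta\},\\
\mathcal D_c&=\{(\theta,x,y,v):\theta\in\mathcal P,\ x,y\in K_\theta,\ \|v\|\le1\}.
\end{aligned}
$$

These sets are compact and are defined by polynomial inequalities. The decision variables are the following polynomials:

- scalars $\psi(\theta)$ and $r(\theta)$;
- a vector $\tilde u(\theta,x,y)\in\mathbb R^m$;
- vectors $g_{jk}(\theta,x,y,v)\in\mathbb R^n$ for $1\le j\le J$ and $1\le k\le T$;
- scalars $t_{jk}(\theta,x,y,v)$ for $1\le j\le J$ and $0\le k\le T$.

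Put $g_{j0}=\psi H_j^\top v$. Given a target $\bar\rho\in(0,1]$, the program requires, for all $j$ and $0\le k\le T$,

$$
\langle\bar\rho\,\psi-r\rangle=1, \tag{15a}
$$

$$
r-\psi\,v^\top(H_jx-c_j)\ \text{ is SOS on }\mathcal D_a, \tag{15b}
$$

$$
r-\psi\ \text{ is SOS on }\mathcal D_b, \tag{15c}
$$

$$
\text{each entry of }\ \psi\mathbf 1-E\tilde u\ \text{ is SOS on }\mathcal D_c, \tag{15d}
$$

$$
\sum_{i=1}^Tg_{ji}z_i^\top=H_j^\top v\,[\psi\mathcal M(x);\ \psi\mathcal M(y);\ \mathcal G(x,y)\tilde u]^\top, \tag{15e}
$$

$$
\begin{bmatrix}t_{jk}&g_{jk}^\top\\ g_{jk}&t_{jk}I_n\end{bmatrix}\ \text{ is SOS on }\mathcal D_c, \tag{15f}
$$

$$
r+\psi\,v^\top c_j-\sum_{i=1}^Tg_{ji}^\top x_i^+-\sigma\sum_{i=0}^Tt_{ji}\ \text{ is SOS on }\mathcal D_c. \tag{15g}
$$

All expressions are linear in the decision variables. Once the degrees are bounded, (15) is a semidefinite program in which $h$ does not appear. The following theorem is our main result.

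**Theorem 3 (Exact Data-Driven RK-CBC and R-SC).**

*(a) For every solution of (15), some $\theta\in\mathcal P$ satisfies $r(\theta)<\bar\rho\,\psi(\theta)$. For each such $\theta$ we have $\psi(\theta)>0$, and*

$$
\pi(x,y)=\tilde u(\theta,x,y)/\psi(\theta)
$$

*defines a CSC $(\theta,\rho,\pi)$ for every $\rho\in(r(\theta)/\psi(\theta),\bar\rho)$. Thus Theorem 1 applies to the unknown system, for every $h$, with a polynomial R-SC.*

*(b) Let $\operatorname{rank}Z=s$. If there is a CSC with parameter in $\mathcal P$ and factor below $\bar\rho$, whatever its controller, then (15) has a solution.*

*(c) Let $\operatorname{rank}Z=s$ and $\bar\rho=1$. Then (15) has a solution for some $J$ and $\mathcal P$ if and only if there is a compact convex set $\mathcal K\subset\mathbb R^n$ with $\mathcal X_a\subset\operatorname{int}\mathcal K$ and $\mathcal K\cap\mathcal X_b=\emptyset$ such that*

$$
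\forall x,y\in\mathcal K\cap\mathcal X\ \ \exists u\in\mathcal U\ \ \forall\mathcal A\in\Sigma,\ \|w\|\le\sigma:\quad\mathcal Az(x,y,u)+w\in\operatorname{int}\mathcal K. \tag{16}
$$

*Proof.* (a) A suitable $\theta$ exists by (15a); fix it. Setting $v=0$ in (15b) gives $r\ge0$, so $\psi>0$ and $r<\psi$. Maximizing over $v$ in (15b) gives (5a). A point of $\mathcal X_b\cap K_\theta$ would contradict (15c), so (5b) holds. By (15d), $\pi$ maps $K_\theta^2$ into $\mathcal U$.

Let $x,y\in K_\theta$, $\mathcal A\in\Sigma$, $\|w\|\le\sigma$, and $\|v\|\le1$, and put $x^+=\mathcal Az(x,y,\pi(x,y))+w$. Condition (15f) gives $\|g_{jk}\|\le t_{jk}$. Using (15e), (13), and (15g) in turn,

$$
\begin{aligned}
\psi\,v^\top H_jx^+&=\sum_{k=1}^Tg_{jk}^\top\mathcal Az_k+g_{j0}^\top w\\
&\le\sum_{k=1}^Tg_{jk}^\top x_k^++\sigma\sum_{k=0}^Tt_{jk}\ \le\ r+\psi\,v^\top c_j.
\end{aligned}
$$

Maximizing over $v$ and $j$ gives $V_\theta(x^+)\le r/\psi$, which proves (5c).

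(b) Let $(\theta^*,\rho,\pi)$ be the given CSC, and fix $\rho'\in(\rho,\bar\rho)$. We first build polynomials for $\psi=1$ and then multiply them by a weight concentrated near $\theta^*$.

*Step 1: a polynomial controller.* Since $\Sigma$ is compact, the function

$$
F(x,y,u)=\max_{\mathcal A\in\Sigma,\ \|w\|\le\sigma}V_{\theta^*}\big(\mathcal Az(x,y,u)+w\big)
$$

is continuous. It is convex in $u$, because $z$ is affine in $u$. Let $\mathcal O$ consist of the points $(x,y,u)\in\mathcal X^2\times\mathbb R^m$ such that

$$
Eu<\mathbf 1,\qquad\text{and}\qquad (x,y)\notin K_{\theta^*}^2\ \text{ or }\ F(x,y,u)<\rho'.
$$

This set is relatively open and has convex fibers. A fiber over $K_{\theta^*}^2$ contains $(1-\varepsilon)\pi(x,y)$ for small $\varepsilon>0$, and every other fiber contains $0$. Lemma 2 gives a polynomial $\hat\pi$ with $E\hat\pi<\mathbf 1$ on $\mathcal X^2$ and $F(x,y,\hat\pi(x,y))<\rho'$ on $K_{\theta^*}^2$. Write $\hat z=z(x,y,\hat\pi(x,y))$.

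*Step 2: polynomial multipliers.* Fix $j$ and put $Z^\dagger=Z^\top(ZZ^\top)^{-1}$. The solutions of $\sum_kg_kz_k^\top=H_j^\top v\hat z^\top$ are exactly

$$
[g_1\ \cdots\ g_T]=H_j^\top v\,(Z^\dagger\hat z)^\top+\Lambda(I_T-Z^\dagger Z),\qquad\Lambda\in\mathbb R^{n\times T}. \tag{17}
$$

After substituting (17), the expression

$$
\sum_{k=1}^T\big(g_k^\top x_k^++\sigma\|g_k\|\big)+\sigma\|H_j^\top v\|-v^\top c_j \tag{18}
$$

is continuous in all variables and convex in $\Lambda$. Let $\theta=\theta^*$, $x,y\in K_{\theta^*}$, and $\|v\|\le1$. By Lemma 1, the infimum of (18) over $\Lambda$ equals

$$
\max_{\mathcal A\in\Sigma,\ \|w\|\le\sigma}v^\top\big(H_j(\mathcal A\hat z+w)-c_j\big)\le F(x,y,\hat\pi(x,y))<\rho'.
$$

Lemma 2 therefore gives a polynomial $\Lambda_j(x,y,v)$ that makes (18) smaller than $\rho'$ on the slice $\theta=\theta^*$ of $\mathcal D_c$.

Substitute $\Lambda_j$ into (17), now with $\theta$ free. This defines polynomials $\hat g_{jk}$ that satisfy (15e) identically for $\psi=1$ and $\tilde u=\hat\pi$. Put $\hat g_{j0}=H_j^\top v$. By the Weierstrass theorem, we can choose polynomials $\hat t_{jk}>\|\hat g_{jk}\|$ on $\mathcal D_c$ so close to these norms that

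$$
\rho'+v^\top c_j-\sum_{k=1}^T\hat g_{jk}^\top x_k^+-\sigma\sum_{k=0}^T\hat t_{jk} \tag{19}
$$

is positive on the same slice.

*Step 3: all other parameters.* Let $f$ be continuous on one of $\mathcal D_a,\mathcal D_b,\mathcal D_c$ and positive on its slice $\theta=\theta^*$. Then $\|\theta-\theta^*\|$ is bounded away from zero on the compact set $\{f\le0\}$. Hence $f+L\|\theta-\theta^*\|^2>0$ on the whole set for all large $L$.

Apply this to $\rho'-v^\top(H_jx-c_j)$ on $\mathcal D_a$, to (19) on $\mathcal D_c$, and to $\rho'-1$ on $\mathcal D_b$, whose slice is empty by (5b). For large $L$, the choice

$$
\psi=1,\qquad r=\hat r:=\rho'+L\|\theta-\theta^*\|^2,\qquad\tilde u=\hat\pi,\qquad g=\hat g,\qquad t=\hat t
$$

makes all expressions in (15b)–(15d), (15f), and (15g) positive or positive definite on their domains.

*Step 4: concentration.* Choose $L'>\operatorname{diam}(\mathcal P)^2$ and let $\psi_l=(L'-\|\theta-\theta^*\|^2)^l$, which is positive on $\mathcal P$. Its base has a unique maximum at $\theta^*$, and every relative neighborhood of $\theta^*$ has positive uniform measure. Consequently,

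$$
\langle\psi_l\|\theta-\theta^*\|^2\rangle/\langle\psi_l\rangle\to0\qquad(l\to\infty).
$$

For large $l$, we thus have $\langle\psi_l(\bar\rho-\hat r)\rangle>0$. Let $\psi$ be the positive multiple of $\psi_l$ for which this average is one, and set

$$
(r,\tilde u,g,t)=\psi\cdot(\hat r,\hat\pi,\hat g,\hat t).
$$

Then (15a) and (15e) hold. Every other expression has been multiplied by $\psi>0$, so it remains strictly positive. The Positivstellensatz supplies the SOS representations.

(c) Suppose that (15) has a solution, and take the CSC from (a). Its successor states are bounded, because $\pi$ is polynomial and $K_\theta$ and $\Sigma$ are compact. The intersection of $\{V_\theta\le1\}$ with a large closed ball is then a suitable $\mathcal K$.

Conversely, let $\mathcal K$ be given. Since $\Sigma$ is compact, an input satisfying (16) at one pair $(x,y)$ satisfies it on a compact neighborhood of that pair. A finite cover gives a map $\pi$ with finitely many values, and a compact set $\mathcal C\subset\operatorname{int}\mathcal K$ containing $\mathcal X_a$ and all successors under $\pi$.

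Cover $\mathcal C$ by the interiors of finitely many cubes contained in $\mathcal K$, and let $Q$ be the convex hull of these cubes. Then $Q$ is a polytope with $\mathcal C\subset\operatorname{int}Q$ and $Q\subset\mathcal K$. Being bounded, $Q$ is an intersection of finitely many slabs of positive width. Each slab has the form $\|H_jx-c_j\|\le1$, where only the first row of $[H_j\ c_j]$ is nonzero.

The resulting $\theta$ satisfies $\{V_\theta\le1\}=Q$ and $\max_{\mathcal C}V_\theta<1$. This gives a CSC, and (b) applies to any box containing $\theta$. ∎

**Remark 2.** For $\tau\equiv h$, every pair $x,y\in\mathcal K\cap\mathcal X$ occurs as the two ends of a history in $(\mathcal K\cap\mathcal X)^{h+1}$. Hence (16) holds as soon as some controller sends all these histories to a next state in $\operatorname{int}\mathcal K$, for all $\mathcal A\in\Sigma$ and $\|w\|\le\sigma$. That controller may be discontinuous, use the whole history, and be designed for one value of $h$. Under the rank condition, Theorem 3 replaces it by one polynomial feedback for all delays.

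**Remark 3.** The set of admissible parameters need not be connected. The map $y\mapsto y-10^{-3}y(y^2-1)(y^2-4)$ is odd and increasing on $[-3,3]$. For $0<a\le3$, it sends $[-a,a]$ into its interior exactly when $a<1$ or $a>2$. This is why (15) searches for a weight $\psi$ over the parameters instead of treating $\theta$ as a decision variable.

**Remark 4.** Theorem 3 characterizes the existence of a convex set satisfying (16). A system can be safe without such a set, for example when it is safe only for short delays. We also give no bound on the degrees needed in (15), so infeasibility at one degree is inconclusive.

### A. Computation of RK-CBC and R-SC

**Algorithm 1: Exact data-driven design of RK-CBC and R-SC**

*Require:* the specification, $E$, $\delta$, the dictionaries, and the data.

1. Form $z_k$ and $x_k^+$, and set $\bar\rho=1$.
2. Enumerate all triples $(J,\ell,d)$ of positive integers. Solve (15) on $\mathcal P=[-\ell,\ell]^{Jn(n+1)}$ with degree bound $d$, until a program is feasible.
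3. Fix the coordinates of $\theta$ one at a time. At each step, maximize the univariate polynomial obtained by averaging $\psi-r$ over the later coordinates.
4. Compute $\pi$ and $\rho$ from Theorem 3(a).

*Ensure:* the R-SC $\pi$ and, for any $h$, the RK-CBC (7).

The average never decreases in step 3, so the final parameter satisfies $\psi(\theta)-r(\theta)\ge1$. If $\operatorname{rank}Z=s$, the algorithm terminates exactly when a set as in Theorem 3(c) exists.

Program (15) has $3n+\dim\mathcal P$ indeterminates and is expensive when many parameters are free. The next lemma gives a cheaper sufficient test for ellipsoids, using the per-sample multipliers of [10]. Write $\mathcal M(x)=\mathbb L(x)x$ with a polynomial matrix $\mathbb L$.

**Lemma 3 (Low-Cost Ellipsoidal Design).** *Let $\mathcal U=\mathbb R^m$, and fix $a_1,a_2,a_3>0$ with $\rho^2:=a_1+a_2+a_3<1$. For $\Omega\succ0$ and $Y_1(x,y),Y_2(x,y)\in\mathbb R^{m\times n}$, put*

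$$
\mathcal Z_1=[\mathbb L(x)\Omega;\ 0;\ \mathcal GY_1],\qquad\mathcal Z_2=[0;\ \mathbb L(y)\Omega;\ \mathcal GY_2].
$$

*Suppose that there are $\alpha_k(x,y)\ge0$ such that, for all $(x,y)\in\mathcal X^2$, the quadratic form*

$$
\begin{aligned}
&v^\top\Big(\Omega-\frac{\delta}{a_3}I_n\Big)v+2\xi^\top(\mathcal Z_1r_1+\mathcal Z_2r_2)+a_1r_1^\top\Omega r_1+a_2r_2^\top\Omega r_2\\
&\qquad+\sum_{k=1}^T\alpha_k\Big((v^\top x_k^+-\xi^\top z_k)^2-\delta\|v\|^2\Big)
\end{aligned} \tag{20}
$$

*is nonnegative in $v,r_1,r_2\in\mathbb R^n$ and $\xi\in\mathbb R^s$. Then (5c) holds for $V_\theta(x)=\|\Omega^{-1/2}x\|$ and $\pi=Y_1\Omega^{-1}x+Y_2\Omega^{-1}y$.*

*Proof.* Let $x,y\in K_\theta$, $\mathcal A\in\Sigma$, $z=z(x,y,\pi(x,y))$, and $x^+=\mathcal Az+w$. Choose

$$
v=\Omega^{-1}x^+,\qquad\xi=\mathcal A^\top v,\qquad r_1=-\Omega^{-1}x,\qquad r_2=-\Omega^{-1}y.
$$

Then $\mathcal Z_1r_1+\mathcal Z_2r_2=-z$, and the last sum in (20) is nonpositive. It follows that

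$$
V_\theta(x^+)^2\le a_1V_\theta(x)^2+a_2V_\theta(y)^2+2v^\top w-\frac\delta{a_3}\|v\|^2.
$$

The last two terms add up to at most $a_3$, so the right side is at most $\rho^2$. ∎

Condition (20) is a matrix inequality in the indeterminates $(x,y)$, linear in $\Omega$, $Y_i$, and $\alpha_k$. Its order is $3n+2M+N$, compared with $4n+4M+4N$ in [1].

### B. Comparison With the Quadratic Design

We first restate the hypotheses of [1, Theorem 2]. Partition $Z=[M_-;M_h;G]$ as in (2), and put

$$
X_+=[x_1^+\ \cdots\ x_T^+],\qquad\Xi_1=[M_-;G/2],\qquad\Xi_2=[M_h;G/2].
$$

For $P\succ0$, $\mu_1,\mu_2>0$, $\kappa,\lambda\in(0,1)$, and matrices $\tilde F_1(x,y),\tilde F_2(x,y)$, define

$$
\begin{gathered}
\Delta=\mu_1+\mu_2+\mu_1\mu_2,\qquad\gamma=(1+\mu_1^{-1}+\mu_2^{-1})\|P\|,\\
\phi_1=\lambda(1-\kappa),\qquad\phi_2=\kappa\lambda^{h+1},\\
\tilde{\mathcal Z}_1=[\mathbb L(x)P^{-1};\ \mathcal G\tilde F_1],\qquad\tilde{\mathcal Z}_2=[\mathbb L(y)P^{-1};\ \mathcal G\tilde F_2],\\
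\mathcal S(v,\xi,\xi')=\|X_+^\top v-\Xi_1^\top\xi-\Xi_2^\top\xi'\|^2-T\delta\|v\|^2.
\end{gathered}
$$

The level conditions are $0<\eta<\beta$, $\gamma\delta\le(1-\lambda)\beta$, and

$$
\Big(1+\kappa\sum_{i=1}^h\lambda^i\Big)x^\top Px\le\eta\ \text{ on }\mathcal X_a,\qquad x^\top Px\ge\beta\ \text{ on }\mathcal X_b.
$$

The matrix condition says that, for some $\alpha(x,y)>0$ and all $(x,y)\in\mathcal X^2$, the following quadratic form is nonnegative:

$$
\begin{aligned}
&\frac{(1+\mu_2)v_1^\top P^{-1}v_1-2v_1^\top P^{-1}v_2+(1+\mu_1)v_2^\top P^{-1}v_2}{\Delta}\\
&\quad+\sum_{i=1}^2\big(2\xi_i^\top\tilde{\mathcal Z}_ir_i+\phi_ir_i^\top P^{-1}r_i\big)+\alpha\big(\mathcal S(v_1,\xi_1,\xi_1')+\mathcal S(v_2,\xi_2',\xi_2)\big).
\end{aligned} \tag{21}
$$

The resulting controller is $u=\tilde F_1Px+\tilde F_2Py$, with $\mathcal U=\mathbb R^m$.

**Proposition 1 (Relation to the Quadratic Design).** *Assume these hypotheses.*

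*(a) Lemma 3 applies with equal multipliers $\alpha_k$ and the same controller, and it yields a CSC.*

*(b) One has $\mathcal G\tilde F_1=\mathcal G\tilde F_2=0$ on $\mathcal X^2$. Thus the input term of (1) vanishes under this controller.*

*Proof.* (a) Since $\phi_1+\phi_2<\lambda$ and $\gamma\delta/\beta\le1-\lambda$, there are $\beta'\in(\eta,\beta)$ and $a_3>\gamma\delta/\beta'$ with

$$
\eta/\beta'\le\rho^2:=\phi_1+\phi_2+a_3<1.
$$

Set $a_i=\phi_i$ and $Y_i=\beta'\tilde F_i$ for $i=1,2$, together with $\Omega=\beta'P^{-1}$ and $\alpha_k=2\beta'\alpha$. The level conditions give (5a) and (5b).

Given $v$ and $\xi=[m_1;m_2;b]$, substitute into (21)

$$
v_1=v_2=v,\qquad\xi_1=\xi_2'=[m_1;b],\qquad\xi_1'=\xi_2=[m_2;b].
$$

After multiplication by $\beta'$, all terms agree with those of (20), except that the first term has the matrix

$$
\frac{\mu_1+\mu_2}{\Delta}\,\Omega=\Big(1-\frac{\|P\|}\gamma\Big)\Omega\preceq\Omega-\frac{\beta'}\gamma I_n\preceq\Omega-\frac\delta{a_3}I_n.
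$$

Hence (20) is nonnegative.

(b) Take $\xi_1=[0;b]$ and $\xi_1'=-\xi_1$, and set all other vectors except $r_1$ to zero. The two copies of $G/2$ cancel, so both terms $\mathcal S$ vanish. Then (21) gives

$$
2b^\top\mathcal G\tilde F_1r_1+\phi_1r_1^\top P^{-1}r_1\ge0\qquad\forall b,r_1.
$$

The left side is affine in $b$, so $\mathcal G\tilde F_1=0$. The choice $\xi_2=[0;b]=-\xi_2'$ gives $\mathcal G\tilde F_2=0$ in the same way. ∎

**Remark 5.** Part (b) arises because (21) lets the two channels carry independent copies of $B$, of which the data constrain only the sum. The implication stated in [1, Theorem 2] remains valid, but it covers only systems that are safe with zero input. In particular, the nonzero feedback laws in the case studies of [1] cannot come from exact solutions of that condition.

**Remark 6.** Theorem 3 also covers other ways of certifying the functional $x_0^\top Px_0+\kappa\sum_{i=1}^h\lambda^ix_i^\top Px_i$ of [1]. Suppose that the level conditions hold and that some controller enforces the decrease condition of [1] for all $\mathcal A\in\Sigma$. Telescoping gives

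$$
x^{+\top}Px^+\le\phi_1x^\top Px+\phi_2y^\top Py+\gamma\delta.
$$

The choice of $\beta'$ above then produces a CSC. If $\operatorname{rank}Z=s$, Algorithm 1 therefore terminates.

## V. Case Study

The following example is constructed so that every claim can be checked by hand. In this section, subscripts of $x$, $y$, and $w$ denote coordinates. Let $\tau\equiv h$ be arbitrary, and consider

$$
x_1^+=\tfrac12y_1^2+w_1,\qquad x_2^+=2x_2+u+w_2, \tag{22}
$$

with $\sigma=0.1$, $\mathcal U=[-3,3]$, $\mathcal M(x)=[x_1;x_2;x_1^2]$, and $\mathcal G=1$. Thus $s=7$. The regions of interest are

$$
\mathcal X=\{\|x\|\le10\},\qquad\mathcal X_a=\{\|x\|\le0.6\},\qquad\mathcal X_b=\{2.5\le\|x\|\le10\}.
$$

### A. Data and Certificate

Choose seven triples $(x,y,u)$ with $\|x\|,\|y\|,|u|\le0.05$ whose vectors $z(x,y,u)$ are linearly independent. We describe one admissible trajectory from the zero history. It has two blocks of $h+2$ steps for each triple, so $T=14(h+2)$.

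In the first $h+1$ steps of a block, $w_2=0$, and $u$ and $w_1$ are such that the successive states are $y,0,\dots,0,x$. In the last step, the input of the triple is applied. The disturbance in that step is $(0,0.1)$ in the first block and $(0,-0.1)$ in the second.

Every recorded state has $|x_1|\le0.05$ and $|x_2|\le0.25$. The steering steps need only $|w_1|\le0.052$ and $|u|\le0.55$, so the record is admissible.

Each of the seven vectors $z$ occurs with two successors at distance $0.2$. The balls of radius $0.1$ around these successors meet in a single point, which determines $\mathcal Az$. Hence $\operatorname{rank}Z=7$, and $\Sigma$ contains only the true model.

Take $V_\theta(x)=\|x\|$ and $\pi(x,y)=-2x_2$. For $\|x\|,\|y\|\le1$, we have $|u|\le2$ and $\|x^+\|\le0.6$. This is a CSC with $\rho=0.6$, so (15) with $\bar\rho=1$ is feasible by Theorem 3(b).

Since $\partial\mathcal X\subset\mathcal X_b$, the closed loop is safe for all time under every bounded delay. Here $\operatorname{arccosh}(1/\rho)=\ln3$. The RK-CBC (7) therefore has degree at most $8$ for $h\le600$ and at most $12$ for $h\le48{,}000$.

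### B. Comparison With Existing Conditions

*The condition of [1].* With zero input and disturbance, $x_2$ can take the values $0.6$, $1.2$, $2.4$, $4.8$, so the state enters $\mathcal X_b$. By Proposition 1 and Theorem 1, the hypotheses of [1, Theorem 2] fail for every delay and every data set generated by (22).

*Quadratic functionals.* The point $y^*=(2.4,0)$ is fatal. Indeed, let $w=0$. Until the first entry into $\mathcal X_b$, each successor has $|x_1|\le3.125$ and $|x_2|\le8$, so it lies in $\mathcal X$. Once $y^*$ is the delayed state, $x_1^+=2.88$. Theorem 2(a), with $\bar x=0$, $\zeta=(0.6,0)$, and $R=4$, excludes every quadratic RK-CBC for $h\ge102$.

*Bounds on the whole noise record.* Let $\mathcal A'$ be the model (22) with the coefficient $\frac12$ replaced by $10$. Its residuals on the data have first coordinates in $[-0.075,0.05]$. Their second coordinates vanish except in $14\le T/3$ samples, where they equal $\pm0.1$. Its residual matrix $W'$ therefore satisfies

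$$
\|W'\|^2\le\|W'\|_F^2\le T\big(0.075^2+0.01/3\big)<T\delta.
$$

Thus the spectral and Frobenius relaxations [9], [11] both admit $\mathcal A'$. This model sends $x=0$ and $y=(0.6,0)$ to $(3.6,u)\in\mathcal X_b$ for every $u\in\mathcal U$. No controller is safe for all the models admitted by either relaxation.

*One multiplier per sample.* Suppose that Lemma 3 produced a CSC. Then $\Omega_{11}<6.25$ by (5b), and $y=(0.6,0)$ satisfies $y^\top\Omega^{-1}y\le1$ by (5a). Evaluate (20) at $x=0$ and this $y$, with

$$
v=(0.4,0),\qquad\xi=\mathcal A'^\top v,\qquad r_1=0,\qquad r_2=-\Omega^{-1}y.
$$

Every term of the last sum is nonpositive. The value is therefore at most $1-2.88+1<0$, a contradiction. The exact treatment of the data in (15) is thus strictly stronger than this use of the S-procedure.

## VI. Conclusion

For compact basic semialgebraic specifications and data of full row rank, we characterized the existence of a convex safety certificate for an unknown time-delayed polynomial system by a hierarchy of convex SOS programs. The programs use the sample-wise disturbance bound without relaxation and do not involve the delay. Their solutions give polynomial controllers that are valid for all bounded time-varying delays when the delayed state is measured. They also give Krasovskii certificates of logarithmic degree, which is worst-case optimal for ellipsoids up to an additive constant. Bounds on the order of the hierarchy, and exact conditions for safety that holds only under short delays, are left for future work.
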